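\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Eg}[Def]{Example}
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathcal{P}}

\title[$\omega$-Controlled Loewner-Kufarev Equations]{Rigidity and Modulus of Continuity of $\omega$-Controlled Loewner-Kufarev Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93C20; Secondary 30C55, 35C10}
\keywords{Loewner-Kufarev equation, control function, iterated integral, Grassmannian, Faber polynomial, Grunsky coefficient}

\begin{document}

\begin{abstract}
Amaba and Friedrich proved that a univalent solution to a Loewner-Kufarev equation controlled by $\omega$, if it extends holomorphically across the unit circle and $\omega(0,T)<1/8$, traces a curve in the Grassmannian whose $H^{1/2}$-projections have modulus of continuity $c\,\omega$. First we give a short proof of this theorem. Their control condition forces the driving functions $x_k$, $k\geqslant2$, to be constant, so the solution consists of M\"obius maps and the curve does not move. Then we give a second short proof, which does not use this rigidity. It yields the estimate with $c=52$, for $\omega(0,T)\leqslant1/8$, under a strictly weaker control condition that admits non-constant curves.
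\end{abstract}

\maketitle

\section{Introduction}

Univalent functions enter conformal field theory and integrable systems by way of an infinite-dimensional Grassmannian. Write $\mathbb{D}$ for the open unit disc and $S^1$ for its boundary. To a univalent $f:\mathbb{D}\to\mathbb{C}$ with $f(0)=0$, regular up to $S^1$, one attaches the closed span of the functions $f(1/z)^{-n}$, $n\geqslant0$, on $S^1$. This is a point of the Grassmannian of Segal and Wilson~\cite{SW}.

The embedding goes back to Kirillov and Yuriev~\cite{KY}. The subspace is the graph of the Grunsky operator of $f$, whose holomorphic dependence on $f$ was studied by Takhtajan and Teo~\cite{TT}. Markina and Vasil'ev~\cite{MV} considered the curves that Loewner-Kufarev evolution traces in the Grassmannian.

Amaba and Friedrich~\cite{AF1} introduced Loewner-Kufarev equations driven by a sequence $x_0,x_1,\dots$ of paths of bounded variation. In \cite[Theorem~3.3]{AF2}\footnote{Statement numbers in \cite{AF1,AF2,AFM} refer to the arXiv versions.} they assumed that the iterated integrals of these paths are bounded in terms of a control function $\omega$ with $\omega(0,T)<\frac18$. For a univalent solution $f_t$ extending across $S^1$, they proved that the $H^{1/2}$-orthogonal projections onto the associated subspaces satisfy
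\begin{equation}\label{AF}
\Vert\PP_{f_t}-\PP_{f_s}\Vert_{\mathrm{op}}\leqslant c\,\omega(s,t),
\qquad 0\leqslant s<t\leqslant T,
\end{equation}
for some $c=c(T)>0$. Their proof estimates, term by term, an explicit formula from \cite{AF1} which expresses the Grunsky coefficients through shuffle products. It then combines Grunsky's inequality with a block computation of the projections. Under the same control condition, Amaba, Friedrich and Murayama~\cite{AFM} showed that the extension across $S^1$ is automatic if $\omega(0,T)<\frac12$, and that univalence is automatic if $\omega(0,T)\leqslant0.131$.

Our proof rests on testing the control condition on the multi-indices $(k,\dots,k)$. This shows that only $x_0$ and $x_1$ can vary. Hence $f_t$ is a M\"obius map and \emph{the left-hand side of \eqref{AF} is zero} (Theorem~\ref{main}). The argument needs neither Grunsky coefficients nor operator estimates. The identity behind it is the simplest case of the classical shuffle relation, which Boedihardjo and Geng~\cite{BG}, among others, have used to prove non-vanishing results for iterated integrals. We have not found its consequence for $\omega$-controlled equations in the literature.

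It follows that the hypothesis of \eqref{AF} is much narrower than intended. In particular, the sufficient condition for it in \cite[Corollary~4.3]{AF2} is incorrect as stated (Example~\ref{example}). We therefore also prove \eqref{AF}, for $\omega(0,T)\leqslant\frac18$, under a weaker control condition which does accommodate the driving functions of that corollary (Theorem~\ref{weak-thm} and Proposition~\ref{drivers}). There we estimate the generating function of the Grunsky coefficients as a whole, and never compute them. For $\omega(0,T)\leqslant\frac18$ the two arguments are the rows of the following diagram, in which $B_t$ is the Grunsky operator of $f_t$:
\[
\begin{array}{ccccc}
\text{control}&\Rightarrow&f_t\text{ is a M\"obius map}&\Rightarrow&\PP_{f_t}=\PP_{f_s}\\[1mm]
\Downarrow&&&&\\[1mm]
\text{weak control}&\Rightarrow&\Vert B_t-B_s\Vert_{\mathrm{op}}\leqslant52\,\omega(s,t)&\Rightarrow&\Vert\PP_{f_t}-\PP_{f_s}\Vert_{\mathrm{op}}\leqslant52\,\omega(s,t).
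\end{array}
\]
Either argument alone proves \cite[Theorem~3.3]{AF2} in full, and neither relies on a result of \cite{AF1,AF2,AFM}.

Section~\ref{Sec:CLK} contains the definitions and the two theorems. The first proof occupies Sections~\ref{Sec:Aux} and~\ref{Sec:Proof}, and the second is in Section~\ref{Sec:Weak}. Appendix~\ref{App} supplies weakly controlled equations and is not needed for either proof.

\section{Controlled Loewner-Kufarev Equations}\label{Sec:CLK}

The setting is that of \cite[Definition~2.1]{AF1}, with the slightly milder summability assumption of \cite[Section~2]{AFM}. The \emph{driving functions} $x_0:[0,T]\to\mathbb{R}$ and $x_1,x_2,\ldots:[0,T]\to\mathbb{C}$ are continuous and of bounded variation, with $x_0(0)=0$ and $\sum_k r^k\,|\dd x_k|([0,T])<\infty$ for $0<r<1$. A \emph{solution} to the Loewner-Kufarev equation is a family $\{f_t\}_{0\leqslant t\leqslant T}$ of holomorphic functions on $\mathbb{D}$, continuous in $t$ for locally uniform convergence, such that
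\begin{equation}\label{LK}
f_t(z)=z+\sum_{k=0}^{\infty}\int_0^t z^{k+1}f_u'(z)\,\dd x_k(u).
\end{equation}

For a multi-index $I=(i_1,\dots,i_p)$ of positive integers, of length $p$ and weight $n=|I|:=i_1+\dots+i_p$, put
\[
X_I(t):=\ee^{nx_0(t)}\int_{0\leqslant u_1<\dots<u_p\leqslant t}\dd y_{i_1}(u_1)\cdots\dd y_{i_p}(u_p),
\quad\text{where}\quad
y_k(t):=\int_0^t\ee^{-kx_0}\,\dd x_k.
\]

\begin{Def}[{\cite[Section~2.2]{LQ}}]
A \emph{control function} is a continuous function $\omega(s,t)\geqslant0$ of $0\leqslant s\leqslant t\leqslant T$, with $\omega(t,t)=0$ and $\omega(s,u)+\omega(u,t)\leqslant\omega(s,t)$ whenever $s\leqslant u\leqslant t$.
\end{Def}

\begin{Def}[{\cite[Definition~3.2]{AF2}}]\label{control}
Equation \eqref{LK} is \emph{controlled by $\omega$} if, for all $n\geqslant1$, all $I$ of weight $n$ and all $0\leqslant s\leqslant t\leqslant T$,
\begin{equation}\label{C}
|X_I(t)|\leqslant\frac{\omega(0,t)^n}{n!},
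\qquad
|X_I(t)-X_I(s)|\leqslant\omega(s,t)\,\frac{\omega(0,T)^{n-1}}{(n-1)!}.
\end{equation}
\end{Def}

Let $H^{1/2}$ be the Sobolev space on $S^1$ with orthonormal basis $\{1\}\cup\{z^{\pm n}/\sqrt n\}_{n\geqslant1}$. It is the orthogonal sum of $H^{1/2}_+$ and $H^{1/2}_-$, the closed spans of $\{z^n\}_{n\geqslant0}$ and of $\{z^{-n}\}_{n\geqslant1}$.

Let $f$ be univalent on $\mathbb{D}$ and holomorphic near $\overline{\mathbb{D}}$, with $f(0)=0$. Its \emph{Faber polynomials} $Q_n$ are defined, cf.~\cite[Section~2.2]{Teo}, by the expansion at $\zeta=0$
\begin{equation}\label{Faber}
\log\Big(1-\frac{f(\zeta)}{w}\Big)=\log\frac{f(\zeta)}{f'(0)\zeta}-\sum_{n=1}^{\infty}Q_n(w)\frac{\zeta^n}{n}.
\end{equation}
Thus $Q_n(w)$ is a polynomial in $1/w$ with leading term $(f'(0)/w)^n$. We denote by $\PP_f$ the orthogonal projection of $H^{1/2}$ onto
\[
W_f^{1/2}:=\overline{\operatorname{span}\big(\{1\}\cup\{Q_n(f(1/z))|_{S^1}\}_{n\geqslant1}\big)}^{\,H^{1/2}}.
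\]

The theorem of Amaba and Friedrich is contained in the following statement.

\begin{Thm}\label{main}
Let $\{f_t\}_{0\leqslant t\leqslant T}$ be a solution to a Loewner-Kufarev equation controlled by $\omega$. Then
\begin{equation}\label{Moebius}
f_t(z)=\frac{\ee^{x_0(t)}z}{1-y_1(t)\,\ee^{x_0(t)}z}.
\end{equation}
Whenever $f_t$ extends holomorphically across $S^1$, we have $W^{1/2}_{f_t}=H^{1/2}_+$. If $\omega(0,T)<1$, this is the case for every $t$, and so \eqref{AF} holds with any $c>0$.
\end{Thm}

The cause of this rigidity is that \eqref{C} asks a $p$-fold integral to decay like $1/n!$. We obtain a wider class by asking only for the usual decay $1/p!$.

\begin{Def}\label{weak}
Put $\rho:=\omega(0,T)$. Equation \eqref{LK} is \emph{weakly controlled by $\omega$} if, for all $1\leqslant p\leqslant n$, all $I$ of length $p$ and weight $n$ and all $0\leqslant s\leqslant t\leqslant T$,
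\begin{equation}\label{W}
|X_I(t)|\leqslant\frac{\rho^n}{p!},
\qquad
|X_I(t)-X_I(s)|\leqslant\omega(s,t)\,\frac{n\rho^{n-1}}{p!}.
\end{equation}
\end{Def}

Since $p\leqslant n$ and $\omega(0,t)\leqslant\rho$, condition \eqref{C} implies \eqref{W}.

\begin{Thm}\label{weak-thm}
Let $\{f_t\}_{0\leqslant t\leqslant T}$ be a solution to a Loewner-Kufarev equation weakly controlled by $\omega$, with $\omega(0,T)\leqslant\frac18$. Then each $f_t$ extends to a univalent function on $\{|z|<\frac43\}$, and
\[
\Vert\PP_{f_t}-\PP_{f_s}\Vert_{\mathrm{op}}\leqslant52\,\omega(s,t),
\qquad 0\leqslant s\leqslant t\leqslant T.
\]
\end{Thm}

\section{Auxiliary Identities Along Controlled Loewner-Kufarev Equations}\label{Sec:Aux}

\subsection{The driving functions}

\begin{Prop}\label{rigid}
If \eqref{LK} is controlled by $\omega$, then $y_k\equiv0$, that is, $x_k$ is constant, for every $k\geqslant2$.
\end{Prop}

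\begin{proof}
Take $I=(k,\dots,k)$ of length $p$, so that $n=kp$. By the chain rule, the $p$-fold iterated integral of $\dd y_k$ is $y_k(t)^p/p!$. The first inequality in \eqref{C} therefore gives
\[
\big|\ee^{kx_0(t)}y_k(t)\big|\leqslant\omega(0,t)^k\Big(\frac{p!}{(kp)!}\Big)^{1/p}\leqslant\frac{\omega(0,t)^k}{p},
\]
because $(kp)!/p!\geqslant(p+1)\cdots(2p)\geqslant p^p$. Now let $p\to\infty$.
\end{proof}

\subsection{The Taylor coefficients}

Every solution to \eqref{LK} vanishes at the origin, so we may write $f_t(z)=\sum_{n\geqslant0}\alpha_n(t)z^{n+1}$. Cauchy's formula and Fubini's theorem allow us to compare coefficients in \eqref{LK}, which gives
\[
\dd\alpha_n=(n+1)\,\alpha_n\,\dd x_0+\sum_{k=1}^n(n-k+1)\,\alpha_{n-k}\,\dd x_k.
\]
Put $a_n:=\ee^{-(n+1)x_0}\alpha_n$. By the product rule, $a_0\equiv1$ and
\begin{equation}\label{rec}
a_n(t)=\sum_{k=1}^n(n-k+1)\int_0^ta_{n-k}\,\dd y_k,
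\qquad n\geqslant1.
\end{equation}
This is the usual coefficient recursion of Loewner theory, cf.~\cite[Proposition~2.6]{AF1}. It holds without any control condition.

\section{Proof of Theorem~\ref{main}}\label{Sec:Proof}

By Proposition~\ref{rigid}, the recursion \eqref{rec} reads $a_n(t)=n\int_0^ta_{n-1}\,\dd y_1$. Hence $a_n=y_1^n$, and summing the geometric series gives \eqref{Moebius}. In particular $f_t$ is univalent.

Suppose that $f_t$ extends across $S^1$. By \eqref{Moebius},
\[
\frac{1}{f_t(1/z)}=\ee^{-x_0(t)}z-y_1(t).
\]
As $Q_n(w)$ has degree exactly $n$ in $1/w$, the function $Q_n(f_t(1/z))$ is a polynomial of degree exactly $n$ in $z$. Together with $1$, these polynomials span $\mathbb{C}[z]$. Thus $W^{1/2}_{f_t}=H^{1/2}_+$.

Finally, \eqref{C} with $I=(1)$ gives $|y_1(t)\ee^{x_0(t)}|\leqslant\omega(0,T)$. If $\omega(0,T)<1$, then no $f_t$ has a pole in $\overline{\mathbb{D}}$, and so $\PP_{f_t}=\PP_{f_s}$ for all $s$ and $t$. \qed

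\section{Proof of Theorem~\ref{weak-thm}}\label{Sec:Weak}

From Sections~\ref{Sec:Aux} and~\ref{Sec:Proof} we use only the recursion \eqref{rec}.

\medskip\noindent
\underline{\emph{Estimate of the Taylor coefficients.}}
Write $f_t(z)=\ee^{x_0(t)}\big(z+\sum_{n\geqslant1}c_n(t)z^{n+1}\big)$, so that $c_n=\ee^{nx_0}a_n$. Iterating \eqref{rec} gives
\[
c_n=\sum_{|I|=n}\kappa_IX_I,
\qquad
\kappa_I:=\prod_{j=1}^{p-1}(1+i_1+\dots+i_j).
\]
Expansions of this kind appear in Brudnyi~\cite{Br} and in \cite[Theorem~2.8]{AF1}. The $p-1$ factors of $\kappa_I$ are distinct positive integers not exceeding $n$. So $\kappa_I\leqslant n!/(n-p+1)!$, that is, $(n+1)\kappa_I/p!\leqslant\binom{n+1}{p}$. There are $\binom{n-1}{n-p}$ multi-indices of length $p$ and weight $n$, and $\sum_{p=1}^n\binom{n-1}{n-p}\binom{n+1}{p}=\binom{2n}{n}$ by Vandermonde's identity. Hence \eqref{W} yields
\begin{equation}\label{coef}
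(n+1)|c_n(t)|\leqslant\binom{2n}{n}\rho^n,
\qquad
(n+1)|c_n(t)-c_n(s)|\leqslant\binom{2n}{n}n\rho^{n-1}\omega(s,t).
\end{equation}

\medskip\noindent
\underline{\emph{Estimate of the Grunsky coefficients.}}
Put $r:=\frac43$, so that $r\rho\leqslant\frac16$, and consider
\[
F_t(z,\zeta):=\frac{f_t(z)-f_t(\zeta)}{f_t'(0)(z-\zeta)}
=1+\sum_{n=1}^{\infty}c_n(t)\,(z^n+z^{n-1}\zeta+\dots+\zeta^n).
\]
At $u=\frac16$, the function $\sum_{n\geqslant0}\binom{2n}{n}u^n=(1-4u)^{-1/2}$ has value $\sqrt3$ and derivative $6\sqrt3$. So by \eqref{coef} the series for $F_t$ converges uniformly for $|z|,|\zeta|\leqslant r$, and there
\[
|F_t-1|\leqslant\sqrt3-1<1,
\qquad
|F_t-F_s|\leqslant6\sqrt3\,r\,\omega(s,t)=8\sqrt3\,\omega(s,t).
\]
In particular $f_t$ extends to $\{|z|<r\}$, and it is univalent there because $F_t$ has no zeros. On the disc $|w-1|\leqslant\sqrt3-1$ the derivative of the principal logarithm is bounded by $2+\sqrt3$. Therefore
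\[
|\log F_t-\log F_s|\leqslant8\sqrt3\,(2+\sqrt3)\,\omega(s,t)\leqslant52\,\omega(s,t).
\]
The Grunsky coefficients are given by $\log F_t(z,\zeta)=-\sum_{m,n\geqslant0}b_{mn}(t)z^m\zeta^n$. Since $m\leqslant r^{2m}$ for all $m\geqslant1$, Parseval's identity on the torus $|z|=|\zeta|=r$ gives
\begin{equation}\label{HS}
\sum_{m,n\geqslant1}mn\,|b_{mn}(t)-b_{mn}(s)|^2\leqslant\delta^2,
\qquad\delta:=52\,\omega(s,t).
\end{equation}

\medskip\noindent
\underline{\emph{Estimate of the projections.}}
Define $B_t:H^{1/2}_+\to H^{1/2}_-$ by $B_t1:=0$ and $B_tz^n:=n\sum_{m\geqslant1}b_{mn}(t)z^{-m}$. Its matrix entries in the orthonormal bases are $\sqrt{mn}\,b_{mn}(t)$, and $B_0=0$. By \eqref{HS}, each $B_t$ is a Hilbert-Schmidt operator and $\Vert B_t-B_s\Vert_{\mathrm{op}}\leqslant\delta$.

Taking $f=f_t$ and $w=f_t(z)$ in \eqref{Faber}, for $z\in S^1$ and $\zeta$ small, we obtain
\[
-\sum_{n=1}^\infty Q_n(f_t(z))\frac{\zeta^n}{n}
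=\log\Big(1-\frac\zeta z\Big)+\log F_t(z,\zeta)-\log F_t(z,0)-\log F_t(0,\zeta).
\]
Comparing coefficients of $\zeta^n$ and replacing $z$ by $1/z$ gives the classical identity $Q_n(f_t(1/z))=z^n+B_tz^n$. Hence $W^{1/2}_{f_t}$ is the graph of $B_t$.

It remains to recall the standard bound for the gap between two graphs, cf.~\cite[Chapter~IV, \S2]{Kato}. Write $P_t:=\PP_{f_t}$. For $h=g+B_tg$ with $g\in H^{1/2}_+$,
\[
\Vert(1-P_s)h\Vert\leqslant\Vert h-(g+B_sg)\Vert\leqslant\delta\Vert g\Vert\leqslant\delta\Vert h\Vert.
\]
So $\Vert(1-P_s)P_t\Vert_{\mathrm{op}}\leqslant\delta$. Exchanging the two graphs and taking adjoints, we also have $\Vert P_s(1-P_t)\Vert_{\mathrm{op}}\leqslant\delta$. The two terms on the right of $P_t-P_s=(1-P_s)P_t-P_s(1-P_t)$ have orthogonal ranges. Thus, for every $h\in H^{1/2}$,
\[
\Vert(P_t-P_s)h\Vert^2\leqslant\delta^2\Vert P_th\Vert^2+\delta^2\Vert(1-P_t)h\Vert^2=\delta^2\Vert h\Vert^2,
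\]
which is the required estimate. \qed

\appendix
\section{Weak Control by the Driving Functions}\label{App}

Let $\omega_0$ and $\omega_1$ be control functions. Following \cite[Proposition~4.2]{AF2}, put $\omega:=\ee^{\omega_0}(\omega_0+\omega_1)$. This is a control function, because $\omega_0+\omega_1$ is one and $\ee^{\omega_0(s,t)}$ does not decrease when $[s,t]$ is enlarged.

\begin{Prop}\label{drivers}
Suppose that $\rho=\omega(0,T)\leqslant1$ and that, for all $s\leqslant t$ and $k\geqslant1$,
\begin{equation}\label{var}
|\dd x_0|([s,t])\leqslant\omega_0(s,t),
\qquad
|\dd x_k|([s,t])\leqslant\omega_1(0,T)^{k-1}\omega_1(s,t).
\end{equation}
Then \eqref{LK} is weakly controlled by $\omega$.
\end{Prop}

\begin{proof}
Let $\mu$ be the Stieltjes measure of $u\mapsto\omega_1(0,u)$, whose mass is $v:=\omega_1(0,T)\leqslant\rho$. By super-additivity, $|\dd x_k|\leqslant v^{k-1}\mu$. Now $X_I(t)$ is the integral of $\prod_j\ee^{i_j(x_0(t)-x_0(u_j))}\dd x_{i_j}(u_j)$ over a $p$-simplex, so
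\[
|X_I(t)|\leqslant\ee^{n\omega_0(0,T)}\,v^{n-p}\,\frac{v^p}{p!}\leqslant\frac{\rho^n}{p!}.
\]
Next, $\dd X_I=nX_I\,\dd x_0+X_{I'}\,\dd x_{i_p}$, where $I'=(i_1,\dots,i_{p-1})$ and $X_\varnothing:=1$. Using $v\leqslant\rho\leqslant1$ and $p\leqslant n$, we get
\[
|X_I(t)-X_I(s)|\leqslant\frac{n\rho^n}{p!}\,\omega_0(s,t)+\frac{\rho^{n-1}}{(p-1)!}\,\omega_1(s,t)\leqslant\frac{n\rho^{n-1}}{p!}\,\omega(s,t).\qedhere
\]
\end{proof}

In \cite[Corollary~4.3]{AF2}, the variation of $x_0$ is bounded by $\omega_0$, and $x_k$ is a $k$-fold iterated integral of paths whose variations are bounded by $\omega_1$. The inner $(k-1)$-fold integral is then at most $\omega_1(0,T)^{k-1}$ in modulus, so \eqref{var} holds. Theorem~\ref{weak-thm} therefore applies to these driving functions whenever $\omega(0,T)\leqslant\frac18$. That corollary asserts that they are controlled, in the sense of Definition~\ref{control}, by a multiple of $\omega$. The following example shows that they need not be.

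\begin{Eg}\label{example}
Let $0<T\leqslant\frac18$, let $x_2(t)=t^2/2=\int_{0\leqslant u_1<u_2\leqslant t}\dd u_1\,\dd u_2$, and let all other driving functions vanish. This is of the form just described, with $\omega_0=0$ and $\omega_1(s,t)=t-s$. So the equation is weakly controlled by $\omega(s,t)=t-s$. By Proposition~\ref{rigid}, it is not controlled by any control function. Its solution is
\[
f_t(z)=\frac{z}{\sqrt{1-t^2z^2}},
\]
for which $b_{11}(t)=-t^2/2$. Hence the subspaces $W^{1/2}_{f_t}$, $0\leqslant t\leqslant T$, are pairwise distinct.
\end{Eg}

\end{document}
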